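# Point Process Estimation in One Pass with Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract** The log-likelihood of a point process with linear intensity is neither Lipschitz nor smooth. For $n$ parameters and $T$ events, known methods with linear cost per event guarantee an excess risk of order $\sqrt{n/T}$. Methods with a $1/T$ rate store a matrix or the whole data set, or need conditioning assumptions. We show that this trade-off can be avoided. Our algorithm reads each of $T$ independent events once, stores $O(n)$ numbers, and has expected excess risk $O(n\log T/T)$, which is minimax optimal up to the logarithm. The bound holds for every event distribution and needs no lower bound on the intensity. Convex penalties are allowed. With an $\ell_1$ penalty or none, the running time is proportional to the number of nonzero entries read. We also treat history-dependent intensities, including a single trajectory of a Hawkes network.

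**Keywords** Point process · Streaming estimation · Logarithmic loss · Mirror descent · Saddle point problem

Events often arrive faster than they can be stored or revisited. Ideally, an estimator would look at each event once, spend no longer on it than it takes to read it, and still be as accurate as any other estimator. We ask whether this is possible for the penalized likelihood model of He, Harchaoui, Wang and Song [1],

$$\min_{x\in\mathbb R^n_+}\ s^Tx-\sum_{i=1}^m c_i\log(a_i^Tx)+h(x),\tag{1}$$

where the data are nonnegative and $h$ is convex.

The difficulty is that one event of small predicted intensity can produce an arbitrarily large gradient. In [1], a saddle point reformulation leads to a batch method with rate $O(1/t)$ and a randomized method with rate $O(1/\sqrt t)$. The constants depend on the data. The randomized bound concerns a weak saddle gap, and a guarantee on the objective is left open. We give a different randomized method whose objective error decays at the rate $1/t$, up to a logarithm, uniformly over the vectors $a_i$.

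**Related Work** Bregman gradient methods [2] and the EM algorithm [3,4] converge at rate $O(1/t)$, but each iteration reads all the data. Dual coordinate ascent [5] converges linearly under a strongly convex penalty, with data-dependent constants and one stored variable per event.

Among methods with nearly linear cost per event, Soft-Bayes [6] and stochastic dual averaging with the logarithmic barrier [7] need $\tilde O(n/\varepsilon^2)$ events and $\tilde O(n^2/\varepsilon^2)$ time to reach excess risk $\varepsilon$. To our knowledge these are the best distribution-free guarantees at that cost per event. Online portfolio algorithms [8–10] obtain a $1/\varepsilon$ dependence, but keep an $n\times n$ matrix or all past events.

Fast rates with linear memory are known for least squares [11,12]. Streaming SVRG [13] covers smooth, strongly convex losses once the sample size exceeds a condition number. The online Hawkes estimators of [14,15] assume intensities bounded away from zero.

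**Main Contributions**

- We reach excess risk $\varepsilon$ from $\tilde O(n/\varepsilon)$ events, in one pass and with $O(n)$ memory (Theorem 2). For the Poisson inverse problem, this lowers the time bound of [7] from $\tilde O(n^2/\varepsilon^2)$ to $\tilde O(n^2/\varepsilon)$.
- On any recorded data set, logarithmically many passes bring the log-likelihood within $n$ of its maximum (Corollary 1).
- The method extends to history-dependent intensities, for which $s$ is unknown (Theorem 3 and Corollary 2).

Several ingredients are borrowed. Anchored gradients come from SVRG [13,16] and have been combined with EM in [17]. The multiplicative update, and the idea of charging its error to the loss, go back to [18]. Comparing two solutions by an expected ratio appears in [19]. Our pseudo-events play the role of the barrier in [7]. The new steps are a midpoint inequality for the saddle gap (Lemma 1) and a bound on the anchor's sampling error that needs no moment assumptions (Lemma 3).

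## 1 Point Process Models

### 1.1 Event Streams and Motivating Examples

Let $a\in\mathbb R^n_+\setminus\{0\}$ be a random vector with an unknown law. We observe independent copies of $a$ and wish to minimize

$$f(x):=H(x)-\mathbb E\log(a^Tx),\tag{2}$$

where the known function $H$ collects the linear term, the penalty and the constraints.

**Example 1** *(Poisson Imaging)* Given their number, the detections in emission tomography are independent. Each reveals one row $a$ of the system matrix, and $s$ is the known sensitivity vector. Mixture proportions and log-optimal portfolios lead to the same objective.

**Example 2** *(Recorded Data)* In (1), put $C=\sum_i c_i$, draw $a=a_i$ with probability $c_i/C$, and let $H(x)=(s^Tx+h(x))/C$. Then (2) is (1) divided by $C$, whatever process generated the data.

**Example 3** *(Network Estimation in Real Time)* In a Hawkes process the covariates depend on earlier events, and $s$ must be learned as well. This case goes beyond (2). We treat it in Sects. 3.2 and 4.2.

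### 1.2 Problem Statement

We write $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector, $e_j$ for the unit vectors, and $\Delta$ for the probability simplex. Let
$$\mathrm{KL}(u,v)=\sum_j\big(u_j\log(u_j/v_j)-u_j+v_j\big).$$

**Assumption 1** *The function $H$ is closed and convex. We know a point $x^0>0$ in its domain and a number $R\ge1$ such that*
$$\operatorname{dom}H\subset\{x:0\le x\le Rx^0\},\qquad H(x^0)-\inf H\le R .$$

We normalize $a^Tx^0=1$. This changes neither the differences of $f$ nor our algorithm, and it ensures that $f$ has a minimizer $x^*$ with finite value. Our bounds depend on $R$ only through $\log R$.

**Remark 1** The *linear case* is $H(x)=s^Tx$ with $s>0$, and it includes weighted $\ell_1$ penalties. Rescaling $x$ so that $s^Tx=1$ never increases $f$ (compare [1, Proposition 1]). We may therefore restrict to the box $0\le x_j\le 1/s_j$. Assumption 1 then holds with $x^0_j=1/(ns_j)$ and $R=n$.

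### 1.3 Saddle Point Gap

Suppose that $C=1$. Up to a constant, the saddle function of [1] is
$$\psi(x,y)=H(x)-\sum_iy_ia_i^Tx+\sum_ic_i\log y_i.$$
We do not store $y$. Instead we use the best response $y_i(x)=c_i/a_i^Tx$ and measure progress by $\psi(x,y(x))-\psi(x^*,y(x))$. For a general law and $x>0$, this gap is

$$\Phi(x):=H(x)-H(x^*)+\mathbb E\,\frac{a^Tx^*}{a^Tx}-1 .\tag{3}$$

The function $\Phi$ is convex. Since $\log t\le t-1$, it also satisfies $\Phi(x)\ge f(x)-f(x^*)\ge0$.

Given an *anchor* $\bar x>0$, we use the coordinates $x=\bar x\circ u$ and represent an event by

$$q(a):=\frac{\bar x\circ a}{a^T\bar x}\in\Delta,\qquad\text{so that}\qquad q(a)^Tu=\frac{a^Tx}{a^T\bar x}.\tag{4}$$

In these coordinates the anchor is $\mathbf 1$ and every event is bounded.

## 2 Anchored Mirror Descent

We first describe one stage of the method in a form that covers all our models. A *sample* is a random pair $(\sigma,\nu)$, where $\sigma\in\mathbb R^n$ and $\nu$ is a finitely supported nonnegative measure on $\Delta$. The basic example is $\sigma=q(a)$ and $\nu=[q(a)]$, where $[q]$ denotes the unit mass at $q$. Put $\bar\sigma=\mathbb E\sigma$ and $\bar\nu=\mathbb E\nu$.

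**Assumption 2** *There are constants $L,U\ge1$ and $\gamma\in(0,1]$ such that:*

1. *almost surely, $\nu(\Delta)\le L$ and $(\alpha^T\sigma)^2\le L\int(\alpha^Tq)^2\,d\nu$ for all $\alpha\in\mathbb R^n$;*
2. *$\bar\nu(\{e_j\})\ge\gamma/n$ for every $j$;*
3. *$\varphi$ is a closed convex function with $\mathbf 1\in\operatorname{dom}\varphi\subset[0,U]^n$.*

For $w\ge0$, define
$$\tau(w)=\frac{w-1}{w+1},\qquad \chi(w)=\frac{(w-1)^2}{w+1}.$$

> **Algorithm 1** One Stage of Anchored Mirror Descent
>
> **Input:** $\varphi,L,U,\gamma$ and a stream of independent samples.
>
> 1. Set $\eta=1/(8L)$, $\ell=\log(8nLU/\gamma)$, $N=\lceil 40Ln\ell/\gamma\rceil$ and $v^1=\mathbf 1$.
> 2. Read $N$ samples, and let $\hat\sigma$ be the average of their vectors $\sigma$.
> 3. For $t=1,\dots,N$:
>    - compute $u^t=\operatorname{argmin}_u\{\varphi(u)-\hat\sigma^Tu+\mathrm{KL}(u,v^t)/\eta\}$;
>    - read a new sample, with measure $\nu_t$, and set $G^t=\int2\tau(q^Tu^t)\,q\,d\nu_t(q)$;
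>    - set $v^{t+1}=u^t\circ\exp(-\eta G^t)$.
>
> **Output:** $u^+=\frac12\big(\mathbf 1+\frac1N\sum_{t=1}^Nu^t\big)$.

We call the computation of $u^t$ a *proximal step*. For a fixed comparator $r\in\operatorname{dom}\varphi$ and for $u>0$, let

$$W(u):=\varphi(u)-\varphi(r)-\bar\sigma^T(u-r)+\int (q^Tu-q^Tr)\Big(1-\frac1{q^Tu}\Big)d\bar\nu(q).\tag{5}$$

**Theorem 1** *Under Assumption 2, the output of Algorithm 1 lies in $\operatorname{dom}\varphi$, satisfies $u^+\ge\frac12\mathbf 1$, and obeys*

$$\mathbb E\,W(u^+)\le\frac12W(\mathbf 1)+\frac{\gamma}{10n}\sum_{j=1}^nr_j+\frac\gamma2 .$$

The proof is in Appendix A. No strong convexity of $\varphi$ is needed for the gap to halve.

## 3 Streaming Algorithms for Point Process Models

We now chain the stages. Each sample is augmented by a *pseudo-event* $e_J$ of weight $\gamma$, where $J$ is an independent uniform index. This provides Assumption 2(2). It also adds to the gap a term that controls the quantity $\sum_jr_j$ in the next stage.

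> **Algorithm 2** Streaming Estimation for Point Process Models
>
> **Input:** $H,x^0,R,L$. Set $k_0=\lceil2\log(2R)\rceil$.
>
> For $k=0,1,2,\dots$:
>
> 1. Set $\gamma_k=\min\{1,(4/5)^{k-k_0}\}$ and take the anchor $\bar x=x^k$.
> 2. Run Algorithm 1 on fresh samples with $\varphi(u)=H(\bar x\circ u)$, $U=2^kR$ and $\gamma=\gamma_k$.
> 3. Set $x^{k+1}=\bar x\circ u^+$.

The algorithm does not need to know the length of the stream. For $\varepsilon\in(0,1]$, let $K$ be the first index with $\gamma_K\le\varepsilon/5$.

### 3.1 Independent Events

For problem (2), take $L=2$ and form the samples

$$\sigma=q(a)+\gamma e_J,\qquad \nu=[q(a)]+\gamma[e_J].\tag{6}$$

**Theorem 2** *Let Assumption 1 hold, and let the law of $a$ be arbitrary. Then*
$$\mathbb E f(x^K)-f(x^*)\le\mathbb E\,\Phi(x^K)\le\varepsilon .$$
*To produce $x^K$, Algorithm 2 reads*
$$T=O\Big(n\Big(\frac1\varepsilon+\log R\Big)\log\frac{2nR}{\varepsilon}\Big)$$
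*events, each once, and stores $O(n)$ numbers. An event costs $O(n)$ operations and at most one proximal step. In the linear case, the total number of operations is proportional to the number of nonzero entries read. All implied constants are absolute.*

Operations are counted in real arithmetic, including $\exp$, $\log$ and rounding.

*Proof* By induction, $x^k\in\operatorname{dom}H$ and $x^k\ge2^{-k}x^0$, which gives Assumption 2(3). Since $\sigma=\int q\,d\nu$ and $\nu(\Delta)\le2$, the Cauchy–Schwarz inequality gives Assumption 2(1). The pseudo-event gives Assumption 2(2).

Define
$$B(x)=\frac1n\sum_j\frac{x^*_j}{x_j},\qquad V_k(x)=\Phi(x)+\gamma_kB(x).$$
Condition on $\bar x=x^k$ and choose $r_j=x_j^*/\bar x_j$. Substituting $\bar\sigma=\int q\,d\bar\nu$ in (5) and using (4), we obtain for $x=\bar x\circ u$

$$W(u)=H(x)-H(x^*)+\int\Big(\frac{q^Tr}{q^Tu}-1\Big)d\bar\nu=V_k(x)-\gamma_k .$$

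Moreover, $\frac1n\sum_jr_j=B(x^k)$. Theorem 1 and $\Phi\ge0$ now yield

$$\mathbb E\big[V_k(x^{k+1})\mid x^k\big]\le\tfrac12V_k(x^k)+\tfrac1{10}\gamma_kB(x^k)+\gamma_k\le\tfrac35V_k(x^k)+\gamma_k .\tag{7}$$

Assumption 1 gives $V_0(x^0)\le3R$. Since $\gamma_k=1$ for $k\le k_0$,
$$\mathbb EV_{k_0}(x^{k_0})\le3R\,(3/5)^{k_0}+5/2\le5 .$$
Suppose that $k\ge k_0$ and $\mathbb EV_k(x^k)\le5\gamma_k$. Then $V_{k+1}\le V_k$ and (7) imply $\mathbb EV_{k+1}(x^{k+1})\le4\gamma_k=5\gamma_{k+1}$. Hence $\mathbb E\Phi(x^K)\le5\gamma_K\le\varepsilon$.

We have $K=O(\log(2R/\varepsilon))$, so $\ell=O(\log(2nR/\varepsilon))$ in every stage. Stage $k$ reads $O(n\ell/\gamma_k)$ events, and $\sum_{k<K}1/\gamma_k=O(k_0+1/\varepsilon)$. This proves the bound on $T$. Only $\bar x$, $\hat\sigma$, the current iterate and the running sum of iterates have to be kept.

In the linear case, the proximal step is
$$u^t_j=\min\{U_j,\theta_jv^t_j\},\qquad U_j=\frac1{s_j\bar x_j},\qquad\theta_j=e^{\eta(\hat\sigma_j-s_j\bar x_j)}.$$
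The vector $G^t$ is supported on the support of the event together with $J$. As long as coordinate $j$ is untouched, $u_j^{t+i}=\min\{U_j,\theta_j^iu^t_j\}$. Its value and its running sum can therefore be brought up to date in $O(1)$ operations, by summing a geometric series, when they are next needed. The remaining $O(n)$ operations per stage are absorbed because $N\ge n$. □

In terms of $T$, the excess risk is $O(n\log(RT)/T)$ once $T$ exceeds a constant multiple of $n\log^2(2nR)$. In the linear case this is $O(n\log T/T)$.

**Remark 2** For a separable penalty, the proximal step splits into $n$ scalar problems. For a nonseparable penalty, such as the nuclear norm, it is a convex program that involves no further events. Theorem 2 then counts these programs, but not the time and memory needed to solve them.

The following lower bound is classical; see [20] for sharp asymptotics. It shows that unlimited time and memory can save at most the logarithm.

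**Proposition 1** *Let $n\ge2$ and $H(x)=\mathbf 1^Tx$. For every estimator based on $T$ events, some law of $a$ forces an expected excess risk of at least $n/(12(T+n))$.*

*Proof* Let $a=e_j$ with probability $\pi_j$, where $\pi$ is uniform on $\Delta$. The excess risk of $x$ is $\mathrm{KL}(\pi,x)$. The posterior of $\pi$ is Dirichlet, with integer parameters $b_j\ge1$ summing to $S=T+n$. The posterior risk is minimized at $x_j=b_j/S$, where it equals
$$\sum_j\frac{b_j}S\big(d(b_j)-d(S)\big),\qquad d(b):=\frac{\Gamma'(b+1)}{\Gamma(b+1)}-\log b .$$
The standard bounds $\frac1{2b+1}<d(b)<\frac1{2b}$ show that this is at least $(n/3-1/2)/S\ge n/(12S)$. □

### 3.2 History-Dependent Intensities

We now observe independent, identically distributed *episodes*, such as cascades or user sessions. Events within an episode may depend on each other.

**Assumption 3** *An episode is a counting process on $[0,1]$ with intensity $a(t)^Tx^*$. The covariate $a(t)\in\mathbb R^n_+$ is observed and predictable, and $x^*$ lies in $X=\{x\ge0:\mathbf 1^Tx\le1\}$. For a known $b\ge1$, we have $\|a(t)\|_\infty\le b$, and an episode contains at most $b$ events.*

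The last two conditions can always be enforced by switching off the observation. Write $z=a(t)^Tx$, $z^*=a(t)^Tx^*$ and $\bar z=a(t)^T\bar x$. The counterpart of (3) is

$$\Phi(x):=\mathbb E\int_0^1\Big[z-z^*+z^*\Big(\frac{z^*}z-1\Big)\Big]dt=\mathbb E\int_0^1\frac{(z-z^*)^2}{z}\,dt,\tag{8}$$

where times with $a(t)=0$ are omitted. It dominates the excess negative log-likelihood $\mathbb E\int_0^1[z-z^*+z^*\log(z^*/z)]\,dt$.

For an episode with event times $t_i$, draw an independent uniform time $S\in[0,1]$ and form

$$\begin{aligned}\sigma&=\sum_iq(a(t_i))-\bar z(S)\,q(a(S))+\gamma e_J,\\ \nu&=\sum_i[q(a(t_i))]+\tfrac15\bar z(S)\,[q(a(S))]+\gamma[e_J].\end{aligned}\tag{9}$$

The middle terms are zero when $a(S)=0$. The one in $\sigma$ estimates the unknown linear term, and the one in $\nu$ damps the resulting noise.

**Theorem 3** *Under Assumption 3, run Algorithm 2 on the samples (9), with $H$ the indicator function of $X$, $x^0=\mathbf 1/n$, $R=nb$ and $L=7b$. Then $\mathbb E\Phi(x^K)\le\varepsilon$. The algorithm stores $O(n)$ numbers and makes one pass over*
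$$O\Big(bn\Big(\frac1\varepsilon+\log(nb)\Big)\log\frac{2nb}\varepsilon\Big)$$
*episodes.*

*Proof* Since $\bar z\le b$, we have $\nu(\Delta)\le7b$. The Cauchy–Schwarz inequality gives
$$(\alpha^T\sigma)^2\le(b+5b+1)\int(\alpha^Tq)^2d\nu .$$
Thus Assumption 2 holds.

Condition on $\bar x=x^k$, and define $r$, $B$ and $V_k$ as before. For a bounded predictable process $g$, the definition of the intensity gives $\mathbb E\sum_ig(t_i)=\mathbb E\int_0^1gz^*dt$. Put $w=z/\bar z$ and $\rho=z^*/\bar z$. Then (5) becomes

$$W(u)=V_k(x)-\gamma_k+\Xi(u),\qquad \Xi(u):=\frac15\,\mathbb E\int_0^1\bar z\,\frac{(w-\rho)(w-1)}w\,dt .$$

Clearly $\Xi(\mathbf 1)=0$. At $u^+$ we have $w\ge1/2$, and $(w-\rho)(w-1)\ge-(\rho-1)^2/4$ always holds. Hence
$$\Xi(u^+)\ge-\frac1{10}\,\mathbb E\int_0^1\bar z(\rho-1)^2dt=-\frac1{10}\Phi(x^k).$$
Theorem 1 therefore gives
$$\mathbb E\big[V_k(x^{k+1})\mid x^k\big]\le\tfrac12V_k(x^k)+\tfrac1{10}\big(\Phi(x^k)+\gamma_kB(x^k)\big)+\gamma_k=\tfrac35V_k(x^k)+\gamma_k .$$

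At $x^0$ we have $z^*\le nz$, so $V_0(x^0)\le b+nb+1\le3R$. The induction and the count of samples now proceed as in Theorem 2. The vectors $\sigma$ and $G^t$ are accumulated event by event, so no episode has to be stored. □

## 4 Applications

### 4.1 Poisson Imaging and Recorded Data

Theorem 2 applies directly to Example 1. Through Example 2, it also bounds the objective of (1) for a method that reads one row per step. The number of steps does not depend on $m$ or on the rows.

**Corollary 1** *Consider (1) with $c_i=1$, $s>0$, nonzero rows $a_i$, and $h$ zero or a weighted $\ell_1$ norm. Let $m\ge n(1+\log n)$, and let $\mathrm{nnz}$ be the total number of nonzero entries of the rows. In expected time $O(\mathrm{nnz}\cdot\log 2m)$, one can compute a point whose expected objective value is within $n$ of the minimum.*

*Proof* Apply Theorem 2 to Example 2 with $R=n$ and $\varepsilon=n/m$. The algorithm reads $O(m\log 2m)$ uniformly sampled rows, each with $\mathrm{nnz}/m$ nonzero entries on average. □

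This is the statistical scale of accuracy. In regular models, Wilks' theorem places the log-likelihood of the true parameter about $n/2$ below the maximum. To certify the same accuracy, the bound for EM [3] requires $(m/n)\log n$ passes.

### 4.2 Social Network Estimation

Consider a stationary Hawkes process $(Z_1,\dots,Z_p)$ with intensities
$$\lambda_i(t)=\mu_i+\sum_{j=1}^pA_{ij}\int\kappa(t-t')\,dZ_j(t').$$
The known kernel $\kappa\ge0$ is bounded, vanishes outside $(0,1]$, and has integral at most one. We assume $0\le\mu_i\le1$ and $A\ge0$. All row and column sums of $A$ are at most a known $\beta\in(0,1)$. The base rates may be arbitrarily small or zero.

**Corollary 2** *There is a constant $C$, depending only on $\beta$ and $\sup\kappa$, with the following property. If $T\ge2$ and $T\ge Cp\log^4(pT)$, then one pass over a single trajectory on $[0,T]$ yields estimates of $\mu$ and $A$ whose intensities satisfy*
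$$\mathbb E\,\frac{(\hat\lambda_i(0)-\lambda_i(0))^2}{\hat\lambda_i(0)}\le\frac{Cp\log^3(pT)}T,\qquad i=1,\dots,p .$$
*Here both intensities are evaluated on an independent stationary trajectory. The algorithm stores $O(p^2)$ numbers and the events of the last unit of time.*

The same bound follows for each node's excess negative log-likelihood per unit time. The proof is in Appendix B.

## 5 Conclusion

For linear intensity models, the singularity of the logarithm does not force a choice between cheap updates and the fast statistical rate. One pass and linear memory suffice, uniformly over the event distribution. Our guarantees hold in expectation, and we have not optimized the constants or tested the method numerically. Whether the last logarithm in Theorem 2 can be removed remains open.

## A Convergence Analysis of Anchored Mirror Descent

Inside integrals, we write $w=q^Tu$, $w_t=q^Tu^t$ and $\rho=q^Tr$. The first lemma gains a term $\int\chi\,d\bar\nu$. Half of it will pay for the stochastic updates, and the other half for the error in $\hat\sigma$.

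**Lemma 1** *The function $W$ is convex, and for every $u\in\operatorname{dom}\varphi$,*
$$2W\Big(\frac{\mathbf 1+u}2\Big)\le W(\mathbf 1)+\varphi(u)-\varphi(r)-\bar\sigma^T(u-r)+\int\big[2\tau(w)(w-\rho)-\chi(w)\big]d\bar\nu .$$

*Proof* The integrand in (5) equals $w-\rho-1+\rho/w$, which is convex in $w>0$. It vanishes at $u=\mathbf 1$, because $q^T\mathbf 1=1$. At the midpoint, $w$ is replaced by $w'=(1+w)/2$. We have $1-1/w'=\tau(w)$ and $2(w'-\rho)=2(w-\rho)-(w-1)$. Therefore
$$2(w'-\rho)(1-1/w')=2\tau(w)(w-\rho)-\chi(w).$$
Convexity of $\varphi$ handles the remaining terms. □

**Lemma 2** *Let $\Lambda(u)=\varphi(u)-\hat\sigma^Tu$. For every realization of the samples,*
$$\sum_{t=1}^N\Big(\Lambda(u^t)-\Lambda(r)+\int\big[2\tau(w_t)(w_t-\rho)-\tfrac12\chi(w_t)\big]d\nu_t\Big)\le\frac{\mathrm{KL}(r,\mathbf 1)}\eta .$$

*Proof* The entropy has infinite slope at zero, and $\mathbf 1\in\operatorname{dom}\varphi$, so $u^t>0$. The optimality condition of the proximal step gives

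$$\eta\big(\Lambda(u^t)-\Lambda(r)\big)\le\sum_j(r_j-u^t_j)\log\frac{u_j^t}{v_j^t}\le\mathrm{KL}(r,v^t)-\mathrm{KL}(r,u^t).\tag{10}$$

By the definition of $v^{t+1}$,

$$\eta\,(G^t)^T(u^t-r)=\mathrm{KL}(r,u^t)-\mathrm{KL}(r,v^{t+1})+\sum_ju^t_j\big(e^{-\eta G^t_j}-1+\eta G^t_j\big).\tag{11}$$

We have $|\eta G_j^t|\le2\eta L\le1$, and $e^{-y}-1+y\le y^2$ for $|y|\le1$. Apply the Cauchy–Schwarz inequality, then $q_j^2\le q_j$, and then $\tau(w)^2w\le\chi(w)$. This bounds the last sum in (11) by

$$\eta^2\sum_ju_j^t(G_j^t)^2\le4\eta^2L\int\tau(w_t)^2\sum_ju^t_jq_j^2\,d\nu_t\le4\eta^2L\int\chi(w_t)\,d\nu_t=\frac\eta2\int\chi(w_t)\,d\nu_t .$$

Finally, $(G^t)^T(u^t-r)=\int2\tau(w_t)(w_t-\rho)\,d\nu_t$. Add (10) and (11), and sum over $t$. □

The iterates depend on $\hat\sigma$, so its error must be controlled uniformly in $u$. A quadratic bound does not suffice, because $\chi$ grows only linearly. We instead express the error as a small reweighting of $\bar\nu$.

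**Lemma 3** *Let $\xi=\hat\sigma-\bar\sigma$. Then*
$$\mathbb E\sup_{u\in[0,U]^n}\Big\{\xi^T(u-\mathbf 1)-\frac12\int\chi(w)\,d\bar\nu\Big\}\le\frac{2Ln}N+\frac\gamma2 .$$

*Proof* Let $M=\int qq^Td\bar\nu$. This matrix is used only in the analysis. Assumption 2 gives

$$M\succeq\frac\gamma nI,\qquad\mathbb E\,\sigma\sigma^T\preceq LM,\qquad|y^T\sigma|\le L\|y\|_\infty\quad\text{for all }y .\tag{12}$$

Put $\alpha=M^{-1}\xi$. Then
$$\xi^T(u-\mathbf 1)=\alpha^TM(u-\mathbf 1)=\int(q^T\alpha)(w-1)\,d\bar\nu .$$

For $|\omega|\le1/4$ and $w\ge0$, we claim that

$$\omega(w-1)\le\tfrac12\chi(w)+2\omega^2 .\tag{13}$$

If $w\ge3$, this follows from $\frac12\chi(w)\ge(w-1)/4$. If $w\le3$, it follows from $\frac12\chi(w)\ge(w-1)^2/8$ and Young's inequality.

Suppose that $\|\alpha\|_\infty\le1/4$. Then $|q^T\alpha|\le1/4$ on $\Delta$, and (13) bounds the supremum by $2\alpha^TM\alpha=2\xi^TM^{-1}\xi$. By (12), the expectation of this nonnegative quantity is at most $2Ln/N$.

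It remains to treat the event $\|\alpha\|_\infty>1/4$. The coordinate $\alpha_j$ is the centered average of $N$ independent copies of $Y=e_j^TM^{-1}\sigma$. With $D=Ln/\gamma$, (12) gives
$$|Y|\le L\|M^{-1}e_j\|_2\le D,\qquad \mathbb EY^2\le L\,e_j^TM^{-1}e_j\le D .$$
In particular, $|Y-\mathbb EY|\le 2D$. Bernstein's inequality and $N\ge40D\ell$ yield
$$\mathbb P\big(|\alpha_j|>1/4\big)\le2\exp\Big(-\frac{N/16}{2D+D/3}\Big)\le2e^{-\ell}.$$
By (12), the supremum never exceeds $2LU$. After a union bound over $j$, this event contributes at most $4nLUe^{-\ell}=\gamma/2$. □

*Proof of Theorem 1* The first two claims are immediate. The point $u^+$ is the average of the midpoints $(\mathbf 1+u^t)/2$, so Lemma 1 gives

$$2W(u^+)\le W(\mathbf 1)+\frac1N\sum_{t=1}^N\Big(\Lambda(u^t)-\Lambda(r)+\xi^T(u^t-r)+\int\big[2\tau(w_t)(w_t-\rho)-\chi(w_t)\big]d\bar\nu\Big).$$

Use Lemma 2 to bound $\sum_t(\Lambda(u^t)-\Lambda(r))$, and take expectations. The measure $\nu_t$ is independent of $u^t$, and the integrands are bounded, so $\nu_t$ may be replaced by $\bar\nu$. Also $\mathbb E\,\xi^T(\mathbf 1-r)=0$. Hence

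$$2\,\mathbb EW(u^+)\le W(\mathbf 1)+\frac{8L\,\mathrm{KL}(r,\mathbf 1)}N+\frac1N\sum_{t=1}^N\mathbb E\Big[\xi^T(u^t-\mathbf 1)-\frac12\int\chi(w_t)\,d\bar\nu\Big].$$

Since $r_j\le U\le e^\ell$, we have $\mathrm{KL}(r,\mathbf 1)\le n+\ell\sum_jr_j$. Lemma 3, the choice of $N$ and $\ell\ge1$ now give

$$2\,\mathbb EW(u^+)\le W(\mathbf 1)+\frac\gamma{5n}\sum_jr_j+\frac\gamma5+\frac\gamma{20}+\frac\gamma2 .$$

The last three terms sum to less than $\gamma$. □

## B Analysis for a Single Hawkes Trajectory

We prove Corollary 2 by running one copy of the algorithm for each node $i$. Put $n=p+1$ and
$$a(t)=2\Big(1,\int\kappa(t-t')\,dZ_1(t'),\dots,\int\kappa(t-t')\,dZ_p(t')\Big),\qquad x^*=\tfrac12(\mu_i,A_{i1},\dots,A_{ip}).$$
Then $x^*\in X$ and $\lambda_i(t)=a(t)^Tx^*$.

We use the cluster representation [21]. Immigrants arrive at node $l$ as a Poisson process of rate $\mu_l$. Each event at $(l,t)$ independently produces children at $(l',t')$ with Poisson intensity $A_{l'l}\kappa(t'-t)$.

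*Step 1: Tails.* Fix a node $j$ and an interval $I$ of length two. Choose $c>0$ such that $e^y-1\le y/\sqrt\beta$ on $[0,c]$, and let $\theta=c(1-\sqrt\beta)$. Consider the number of events of node $j$ in $I$ that belong to a cluster rooted at $(l,t)$. Its log moment generating function at $\theta$, denoted $g_l(t)$, satisfies

$$g_l(t)=\theta\,1_{\{l=j,\ t\in I\}}+\sum_{l'}A_{l'l}\int\kappa(t'-t)\big(e^{g_{l'}(t')}-1\big)dt' .$$

Truncate the clusters and induct on the number of generations. The column sums give $g_l\le\theta+\sqrt\beta\,c=c$. The row sums give $\sum_l\int g_l\le2\theta+2c\sqrt\beta=2c$. Both bounds pass to the limit by monotone convergence. Consequently,
$$\log\mathbb Ee^{\theta Z_j(I)}=\sum_l\mu_l\int(e^{g_l}-1)\,dt\le2c/\sqrt\beta .$$

In particular, $\mathbb E\|a(t)\|_\infty^2=O(p)$. Let $\zeta=(pT)^{-c_1}$, where $c_1$ is an absolute constant fixed below, and let $b=\lceil C_1\log(pT)\rceil\ge3$ with $C_1$ large enough. On a given unit interval, with probability at least $1-\zeta$, we have $\|a(t)\|_\infty\le b$ throughout and node $i$ has fewer than $b$ events.

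*Step 2: Episodes.* Cut $[0,T]$ into periods of length $b$, and use the last unit of each period as an episode. Set the covariate to zero, and ignore events, whenever $\|a(t)\|_\infty>b$ or $b$ events of node $i$ have already been counted in the episode.

For the analysis, *prune* each period by deleting the events that descend from immigrants arriving before it began. The pruned periods are independent Hawkes processes with the same parameters, started from an empty history. Their episodes therefore satisfy Assumption 3.

A deleted event in the last two units of a period has generation at least $b-2$. At each node, generation $g$ has rate at most $\beta^g$. Thus pruning changes a given episode with probability at most $2p\beta^{b-2}/(1-\beta)$, which is at most $\zeta$ for large $C_1$.

*Step 3: Conclusion.* Let $\varepsilon=C_2\,p\log^3(pT)/T$. For large $C_2$ and $C$, we have $1/T\le\varepsilon\le1$, and the $\lfloor T/b\rfloor$ pruned episodes suffice for Theorem 3. The expected loss (8) on a pruned test episode is then at most $\varepsilon$.

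Every possible output has coordinates at least $2^{-K}/n\ge(pT)^{-c_0}$. The constant $c_0$ is absolute, because $b\le T$ and $\varepsilon\ge1/T$. Hence
$$\frac{(z-z^*)^2}z\le z+\frac{(z^*)^2}z\le2(pT)^{c_0}\|a(t)\|_\infty .$$

Now undo the pruning of the training episodes, and undo both the pruning and the switching off in the test episode. The probability that anything changes is at most $(T+2)\zeta$. By the Cauchy–Schwarz inequality, the expected loss increases by
$$O\Big((pT)^{c_0}\sqrt{p(T+2)\zeta}\Big),$$
which is $O(1/T)$ for $c_1=2c_0+3$. By stationarity, the expected loss over a unit interval equals the expected loss at time zero. □
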